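# Covariance Matrix Estimation from the Largest Entries of Each Data Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest data-aware way to compress a vector in $\mathbb R^d$ is to keep its $m$ largest entries together with their indices. This rule is deterministic, so inverse-probability weighting cannot remove its bias. We determine how much of a Gaussian covariance matrix survives it. In every dimension, the two largest entries determine the mean and covariance of any nonsingular Gaussian through an explicit linear system. Suppose further that each coordinate has second moment at most $\kappa$ and variance at least one given the other coordinates. For ranking by magnitude, we prove that the number of vectors needed for spectral error $\epsilon\le1/3$ is
$$\epsilon^{-2}\big(d\,(d/m)^{\kappa}\big)^{\Theta(1)}$$
whenever $2\le m\le cd$ and $2\le\kappa\le\sqrt d$, where $c$ is an absolute constant. The upper bound is algorithmic. For bounded $\kappa$, two entries per vector therefore give polynomial time and sample size, and this also holds for ranking by signed value. In contrast, if only the entry of largest magnitude is kept, then $\exp(\Omega(d/\log^2d))$ vectors are needed, even locally around any centered member of the class.

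## 1. Introduction

Principal component analysis, discriminant analysis and whitening all start from a covariance matrix. When the data are collected at remote sites with little bandwidth, a fusion center has to estimate this matrix from compressed vectors.

Chen, Lyu and King (2017) argued that the compression should depend on the data, because the large entries of a vector are the informative ones. Their method draws $m\ge2$ entries with probabilities that mix $|x_k|$ and $x_k^2$. It transmits two norms as well, so that the center can recompute the probabilities and divide by them.

Taken to its end, this argument suggests keeping the $m$ largest entries outright. That rule needs no random bits and no side information, and it is widely used for gradients (Stich et al., 2018). It is also often imposed on the analyst, as when an auction records only its two highest bids.

Weighting is of no use for such data, since every inclusion probability is zero or one. Whether a pair of entries is seen depends on their own values and on $d-2$ unseen values. Those are tied to the pair by the very matrix that we want to estimate. It is thus unclear whether the covariance is determined at all, and, if it is, whether polynomially many vectors reveal it.

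We answer these questions for independent Gaussian vectors. The quantitative results concern the class in which every coordinate has second moment at most $\kappa$ and conditional variance at least one. Our contributions are as follows.

- First, we give an exact formula for the mean and covariance of any nonsingular Gaussian in terms of the law of its two largest entries and their indices. The covariance is also determined for centered elliptical laws with finite variance and unknown radial part.
- Second, for ranking by magnitude and every $m\ge2$, we give an algorithm that reaches Frobenius error $\epsilon$ from $d^{O(1)}(ed/m)^{O(\kappa)}\epsilon^{-2}$ vectors. For ranking by signed value it uses $d^{O(\kappa^2)}\epsilon^{-2}$ vectors.
- Third, for $m\le cd$ and $2\le\kappa\le\sqrt d$, we show that every estimator needs $(d/m)^{\Omega(\kappa)}\epsilon^{-2}$ vectors, even when all variances are equal. Random sampling has only polynomial dependence on $\kappa$, so keeping the largest entries can be exponentially worse.
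- Finally, for $\kappa\le d$, we show that one entry does not suffice. Near every centered member of the class, the required number of vectors is $\exp(\Omega(d/\log^2d))$ for ranking by magnitude and $\exp(\Omega(d^{1/3}))$ for ranking by value.

Section 2 discusses earlier work. Section 3 presents the method and its guarantees, and Section 4 concludes. All proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2. Related Work

Data-oblivious schemes compress each vector with its own random projection (Azizyan et al., 2015) or sample entries uniformly after preconditioning (Anaraki & Becker, 2017). Chen et al. (2017) introduced weighted sampling for this problem. In all these methods, a known randomization yields an unbiased estimator for arbitrary data. The rule studied here has no randomization, so we rely on a distributional model.

The closest results concern censored Gaussian data. Daskalakis et al. (2018) learn a Gaussian from complete vectors that fall in a known set. Bhattacharyya et al. (2025) learn an unknown covariance when the visibility of each entry depends on that entry alone. When visibility depends on other entries, they assume that the covariance is known and estimate the mean.

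Cherapanamjeri et al. (2022) study regression when only the largest response is seen. They assume independent errors and raise correlated errors as a question. Cherapanamjeri et al. (2025) learn correlated utilities from comparisons within triples, whereas here all $d$ coordinates compete in every sample. The case $m=1$ with signed values is the normal competing risks model (Basu & Ghosh, 1978; Mukherjea, 2010). Without a parametric model, the joint law of dependent bids is not identified from an incomplete set of bids (Athey & Haile, 2002). We know of no earlier polynomial-time estimator for an unknown high-dimensional covariance under selection of the largest entries.

Several of our tools are borrowed. The linear system comes from Gaussian integration by parts, as in the truncated moment formulas of Tallis (1961). Polynomial extrapolation was used for truncated densities by Daskalakis et al. (2021). Recovering a Gaussian from its truncated moments underlies Daskalakis et al. (2018). The bias correction is the iterative bootstrap of Kuk (1995). The curvature bound follows the method of Brascamp and Lieb (1976), and moment matching by the Borsuk–Ulam theorem appears in Hardt and Price (2015).

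## 3. Our Approach

### 3.1. Preliminaries

Let $d\ge3$ and $[d]=\{1,\dots,d\}$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c$ and $K$ denote small and large positive absolute constants, which may change between occurrences. The constants $K_1,K_2,\dots$ are sufficiently large and are fixed in that order.

The data are $n$ independent copies of $\mathbf x\sim\mathcal N(\boldsymbol\mu,\mathbf C)$, with density $p$ and precision matrix $\boldsymbol\Omega=\mathbf C^{-1}$. For $\kappa\ge2$, define
$$\Theta_\kappa=\{(\boldsymbol\mu,\mathbf C):\ \mathbb Ex_k^2\le\kappa\ \text{ and }\ \Omega_{kk}\le1\ \text{ for all }k\}.$$
Here $1/\Omega_{kk}$ is the variance of $x_k$ given the other coordinates. Every nonsingular Gaussian lies in some $\Theta_\kappa$ after rescaling. The class contains all factor models with idiosyncratic variances at least one and second moments at most $\kappa$. Their condition number can be of order $\kappa d$.

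We treat two ranking rules together, using a set of signs $\mathcal S$ and intervals $I_t$ for $t>0$.

- The *magnitude rule* ranks by $|x_k|$. It has $\mathcal S=\{+1,-1\}$ and $I_t=[-t,t]$.
- The *value rule* ranks by $x_k$. It has $\mathcal S=\{+1\}$ and $I_t=(-\infty,t]$.

The *top-$m$ message* is the list $(k_1,y_1),\dots,(k_m,y_m)$ of the $m$ highest-ranked indices and their entries $y_l=x_{k_l}$. The average over the $n$ messages is written $\widehat{\mathbb E}$.

We also use $\tilde{\mathbf x}=(1,\mathbf x)$, indexed from $0$, and the moment matrix $\mathbf M=\mathbb E\tilde{\mathbf x}\tilde{\mathbf x}^T$. It carries the same information as the $d\times(d+1)$ matrix $\boldsymbol\theta=[\boldsymbol\mu\ \ \mathbf C]$.

### 3.2. Method and Algorithm

**A linear system.** For distinct $k,j\in[d]$ and $\sigma\in\mathcal S$, let
$$u_k(s,t)=\int_{I_t^{d-1}}p\,\big|_{x_k=s},\qquad v_{kj}^\sigma(s,t)=\int_{I_t^{d-2}}p\,\big|_{x_k=s,\ x_j=\sigma t},$$
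where the remaining coordinates are integrated out. Put $w_j^\sigma(t)=u_j(\sigma t,t)$ and $F(t)=\mathbb P(\mathbf x\in I_t^d)$.

These functions describe the top-2 message. The function $w_j^\sigma(t)$ is the density of a first entry $(j,\sigma t)$. For $s>t$, the function $v_{kj}^\sigma(s,t)$ is the density of the message $(k,s),(j,\sigma t)$. Also for $s>t$, $u_k(s,t)$ is the density of a first entry $(k,s)$ jointly with the event $y_2\in I_t$.

Define $\mathbf L(t)\in\mathbb R^{(d+1)\times(d+1)}$ and $\mathbf B(t)\in\mathbb R^{d\times(d+1)}$ as follows, with $k\ne j$ in $[d]$ and all signs ranging over $\mathcal S$:
$$\begin{aligned}
&L_{00}=F,\qquad L_{0j}=-L_{j0}=\sum_\sigma\sigma w_j^\sigma,\qquad L_{kj}=-\sum_{\sigma,\sigma'}\sigma\sigma'v_{kj}^\sigma(\sigma't,t),\\
&L_{jj}=-\sum_\sigma\frac{dw_j^\sigma}{dt}+\sum_{k\ne j}\sum_{\sigma,\sigma'}v_{kj}^\sigma(\sigma't,t),\\
&B_{k0}=\int_{I_t}s\,u_k(s,t)\,ds,\qquad B_{kj}=\sum_\sigma\sigma\int_{I_t}s\,v_{kj}^\sigma(s,t)\,ds,\qquad B_{jj}=t\sum_\sigma w_j^\sigma .
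\end{aligned}\tag{1}$$
We will show that $\mathbf B=\boldsymbol\theta\mathbf L$ and that $\mathbf L$ is invertible. The entries $L_{kj}$ measure how often two coordinates tie for first place.

The matrix $\mathbf B$ involves unobserved values $s\in I_t$. We reach them by extrapolating in $s$, using the kernel
$$\Psi(a,s)=1\{R<s\le3R\}\sum_{l<N}\frac{2l+1}{2R}P_l\Big(\frac aR-2\Big)P_l\Big(\frac sR-2\Big),\qquad|a|\le R,$$
where $P_l$ is the Legendre polynomial of degree $l$. This leads to two preliminary estimators of $\mathbf M$, which we call pilots.

**The boundary pilot** is used for the magnitude rule with $m=2$, and for the value rule with any $m\ge2$. Let $T=16\sqrt{\kappa\log d}$ and $h=e^{-K_1T^2}$, and let $g$ be the symmetric triangular probability density on $[T,T+h]$. Take $R=2T$ for the magnitude rule and $R=K_2\sqrt\kappa\,T$ for the value rule. Take $N=\lceil K_3R^2\rceil$.

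We estimate $\bar{\mathbf L}=\int g\mathbf L\,dt$ and $\bar{\mathbf B}=\int g\mathbf B\,dt$. First rewrite $-\int g\,(w_j^\sigma)'$ as $\int g'w_j^\sigma$, and restrict the integrals over $I_t$ to $I_t\cap[-R,R]$. Then substitute
$$\begin{aligned}
F(t)&\leftarrow\widehat{\mathbb E}\,1\{y_1\in I_t\},\\
w_j^\sigma(t)\,dt&\leftarrow\widehat{\mathbb E}\,1\{k_1=j\}\,\delta_{\sigma y_1}(dt),\\
u_k(a,t)&\leftarrow\widehat{\mathbb E}\,1\{k_1=k,\ y_2\in I_t\}\,\Psi(a,y_1),\\
v_{kj}^\sigma(a,t)\,dt&\leftarrow\widehat{\mathbb E}\,1\{k_1=k,\ k_2=j\}\,\Psi(a,y_1)\,\delta_{\sigma y_2}(dt),
\end{aligned}\tag{2}$$
where $\delta_y$ is a point mass. Call the results $\widehat{\mathbf L}$ and $\widehat{\mathbf B}$. Compute $[\hat{\boldsymbol\mu}\ \ \widehat{\mathbf C}]=\widehat{\mathbf B}\widehat{\mathbf L}^{-1}$, symmetrize $\widehat{\mathbf C}$, and return the corresponding moment matrix.

**The moment pilot** is used for the magnitude rule with $m\ge3$. Take $R=K_4\sqrt{\kappa\log(ed/m)}$ and $N=\lceil K_5(R^2+\log d)\rceil$. Call an entry *large* if its magnitude exceeds $R$. Let $\mathcal A$ be the event that at most $m-3$ entries are large. We estimate $\mathbf G=\mathbb E[\tilde{\mathbf x}\tilde{\mathbf x}^T1_{\mathcal A}]$.

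Each entry of $\tilde{\mathbf x}\tilde{\mathbf x}^T$ is a monomial $q$ in a set $U$ of at most two variables. For $V\subseteq U$, let $q_V$ be the factor of $q$ in the variables $V$, and put
$$\omega_{q,V}(\mathbf x)=q_{U\setminus V}(\mathbf x)\,1\{\text{all entries in }U\setminus V\text{ are large, and at most }m-3\text{ entries outside }V\text{ are large}\}.$$
The corresponding entry of $\widehat{\mathbf G}$ is
$$\widehat{\mathbb E}\sum_{V\subseteq U}\omega_{q,V}(\mathbf x)\int_{[-R,R]^V}q_V(\mathbf a)\prod_{k\in V}\Psi(a_k,x_k)\,d\mathbf a,\tag{3}$$
where the integral equals $1$ for $V=\emptyset$. Each summand depends only on the large entries and vanishes when there are $m$ or more of them. It is therefore a function of the message. Return $\widehat{\mathbf G}/\widehat G_{00}$.

Both pilots are biased. Their bias varies slowly with the parameter, so simulation can remove it.

> **Algorithm 1.**
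>
> **Input:** $n$ top-$m$ messages, the bound $\kappa$, and an accuracy $\epsilon$.
>
> **Output:** estimates $\boldsymbol\mu_e$ and $\mathbf C_e$.
>
> 1. Multiply all received values by $\sqrt2$, and replace $\kappa$ by $4\kappa$.
> 2. Compute the pilot $\widehat{\mathbf M}$ from the messages. Set $\mathbf M_1=\widehat{\mathbf M}$ and $J=\lceil K_6\log(\kappa d/\epsilon)\rceil$.
> 3. For $r=1,\dots,J$, simulate $nJ$ messages from the Gaussian with moment matrix $\mathbf M_r$. Compute their pilot $\widehat{\mathbf M}_r$, and set $\mathbf M_{r+1}=\mathbf M_r+\widehat{\mathbf M}-\widehat{\mathbf M}_r$.
> 4. Read the mean and covariance from $\mathbf M_{J+1}$, and undo the scaling.

If a step is undefined, the output is arbitrary.

### 3.3. Primary Provable Results

The first result shows that two entries determine all parameters.

**Theorem 1.** *Let $\mathbf x\sim\mathcal N(\boldsymbol\mu,\mathbf C)$ with $\mathbf C\succ0$. Under either rule and for every $t>0$, the law of the top-2 message determines the matrices in (1). Moreover, $\mathbf L(t)$ is invertible, and*
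$$[\boldsymbol\mu\ \ \mathbf C]=\mathbf B(t)\mathbf L(t)^{-1}.$$

**Corollary 1.** *Let $\mathbf x=\varrho\,\mathbf C^{1/2}\mathbf s$, where $\mathbf C\succ0$, $\mathbf s$ is uniform on the unit sphere, and $\varrho>0$ is independent of $\mathbf s$ with $\mathbb E\varrho^2=d$. Under either rule, the law of the top-2 message determines $\mathbf C$, even if the law of $\varrho$ is unknown.*

We next bound the error of Algorithm 1.

**Theorem 2.** *Let $(\boldsymbol\mu,\mathbf C)\in\Theta_\kappa$, $2\le m\le d$, and $\epsilon,\delta\in(0,1)$. Put*
$$\Lambda=\begin{cases}d^K(ed/m)^{K\kappa}&\text{for the magnitude rule,}\\ d^{K\kappa^2}&\text{for the value rule.}\end{cases}$$
*If $n\ge\Lambda\epsilon^{-2}\log(2/\delta)$, then with probability at least $1-\delta$ Algorithm 1 returns estimates with*
$$\|\boldsymbol\mu_e-\boldsymbol\mu\|_2+\|\mathbf C_e-\mathbf C\|_F\le\epsilon .$$

No estimator can avoid the appearance of $\kappa$ in the exponent.

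**Theorem 3.** *Let $1\le m\le cd$, $2\le\kappa\le\sqrt d$, and $0<\epsilon\le1/3$. Under either rule, suppose that an estimator achieves $\|\mathbf C_e-\mathbf C\|_2\le\epsilon$ with probability at least $2/3$ for every centered member of $\Theta_\kappa$ whose variances all equal $\kappa$. Then*
$$n\ge c\,(d/m)^{\kappa/256}\epsilon^{-2}.$$

Together, the two bounds describe the tradeoff between compression and sample size.

**Corollary 2.** *Under the magnitude rule, let $n^*$ be the least number of messages that allows spectral error $\epsilon$ with probability $2/3$ throughout $\Theta_\kappa$. For $2\le m\le cd$, $2\le\kappa\le\sqrt d$, and $0<\epsilon\le1/3$,*
$$\log(\epsilon^2n^*)=\Theta\big(\log d+\kappa\log(d/m)\big).$$

The case $m=1$ is very different.

**Theorem 4.** *Let $d\ge K$, $2\le\kappa\le d$, $(\mathbf 0,\mathbf C)\in\Theta_\kappa$, and $0<\epsilon\le1/2$. For each rule there is a symmetric matrix $\mathbf E$ with $\|\mathbf E\|_2=\epsilon$ and the following property. The centered Gaussians with covariances $\mathbf C_\pm=\mathbf C^{1/2}(\mathbf I\pm\mathbf E)\mathbf C^{1/2}$ have top-1 messages within total variation distance*
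$$\exp(-cd/\log^2d)\ \text{ for the magnitude rule},\qquad\exp(-cd^{1/3})\ \text{ for the value rule}.$$

**Remark 1.** Under the magnitude rule, changing the signs of coordinates of a centered vector leaves the top-1 law unchanged. Theorem 4 gives an obstruction beyond such symmetries. Even an estimator that is told $\mathbf C$ to relative accuracy $\epsilon$ needs superpolynomially many messages to halve this error.

**Remark 2.** Corollary 2 of Chen et al. (2017) implies that weighted sampling needs $\widetilde O(\kappa^2d^5/(m^2\epsilon^2))$ vectors for centered members of $\Theta_\kappa$. Uniform sampling of two entries also needs only $\mathrm{poly}(\kappa,d)/\epsilon^2$ vectors. By Theorem 3, keeping the largest entries needs superpolynomially many already for $\kappa=\log d$ and $m\le\sqrt d$. Standardizing the coordinates does not help, since the hard instances have equal variances.

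### 3.4. Computational Complexity

We count arithmetic operations and Gaussian draws at unit cost. A remote site finds the message in one pass with a heap, using $O(d\log m)$ time and $O(m)$ memory per vector. It sends $m$ indices and $m$ values.

Each message changes $O(m^2)$ entries in (2) or (3). All the integrands are piecewise polynomials of degree $O(N)$, so the integrals can be computed exactly. A pilot on $n$ messages thus takes $O(nm^2N^{O(1)}+d^3)$ time. Including the simulations, the center takes
$$O\big(nJ^2d^2N^{O(1)}+Jd^3\big)$$
time and $O(d^2+N^{O(1)})$ working memory. For fixed $\kappa$ and the sample size in Theorem 2, the time is $d^{O(1)}\epsilon^{-2}\log^2(2/\epsilon)\log(2/\delta)$.

## 4. Conclusion

For Gaussian data with bounded $\kappa$, two largest entries per vector allow covariance estimation in polynomial time, and one does not. Under ranking by magnitude, in the range of Corollary 2, the sample size is governed by $d/m$ raised to a power proportional to $\kappa$.

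Our exponents are sharp only up to absolute constants, and the constants in Algorithm 1 are too large for practical use. For ranking by value, the correct exponent lies between the orders $\kappa$ and $\kappa^2$, and we have not determined it.

## Appendix

### A. Three Lemmas

The condition $\Omega_{kk}\le1$ is equivalent to $\mathbf C\succeq\mathbf e_k\mathbf e_k^T$, and also to $\mathbf M\succeq\mathbf e_k\mathbf e_k^T$. Hence $\mathbf I/d\preceq\mathbf C\preceq\kappa d\,\mathbf I$ on $\Theta_\kappa$. Define
$$\|\mathbf D\|_{\mathbf M}=\|\mathbf M^{-1/2}\mathbf D\mathbf M^{-1/2}\|_F .$$
This norm is invariant under affine changes of $\mathbf x$. On $\Theta_\kappa$ it is within a factor $(\kappa d)^K$ of the Frobenius norm.

A dot denotes the derivative with respect to $\mathbf M$ in any symmetric direction $\dot{\mathbf M}$ with $\dot M_{00}=0$ and $\|\dot{\mathbf M}\|_{\mathbf M}\le1$. In coordinates where $\mathbf x$ is standard normal, the score is
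$$S=\dot p/p=\dot{\boldsymbol\mu}^T\mathbf x+\tfrac12(\mathbf x^T\dot{\mathbf C}\mathbf x-\operatorname{Tr}\dot{\mathbf C}),\qquad2\|\dot{\boldsymbol\mu}\|_2^2+\|\dot{\mathbf C}\|_F^2\le1 .\tag{4}$$
In particular, $\mathbb ES^2\le1/2$.

**Lemma 1.** *Let $(\boldsymbol\mu,\mathbf C)\in\Theta_\kappa$ and $V\subset[d]$ with $|V|\in\{1,2\}$. Let $\omega$ be a fixed function of the other coordinates with $|\omega|\le1+\|\mathbf x_{-V}\|_2^2$. Put $f(\mathbf s)=\int\omega(\mathbf x_{-V})\,p(\mathbf s,\mathbf x_{-V})\,d\mathbf x_{-V}$. Then $f$ and $\dot f$ are entire, and*
$$|f(\mathbf s+i\boldsymbol\tau)|+|\dot f(\mathbf s+i\boldsymbol\tau)|\le(\kappa d)^K\exp\Big(2\|\boldsymbol\tau\|_2^2-\frac{\|\mathbf s-\boldsymbol\mu_V\|_\infty^2}{4\kappa}\Big).$$

*Proof.* For $\boldsymbol\tau$ supported on $V$, we have $\boldsymbol\tau^T\boldsymbol\Omega\boldsymbol\tau\le2\|\boldsymbol\tau\|_2^2$ and $|p(\mathbf x+i\boldsymbol\tau)|=p(\mathbf x)e^{\boldsymbol\tau^T\boldsymbol\Omega\boldsymbol\tau/2}$. Let $Q=(\mathbf x-\boldsymbol\mu)^T\boldsymbol\Omega(\mathbf x-\boldsymbol\mu)$. By (4),
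$$|S(\mathbf x+i\boldsymbol\tau)|\le K(d+Q+\|\boldsymbol\tau\|_2^2).$$
Both integrands are therefore at most $(\kappa d)^K(1+Q)^2p(\mathbf x)e^{2\|\boldsymbol\tau\|_2^2}$ in absolute value. Analyticity follows by dominated convergence and Morera's theorem.

Given $\mathbf x_V=\mathbf s$, the variable $Q$ is distributed as $Q_V+\chi^2_{d-|V|}$. Here $Q_V\ge\|\mathbf s-\boldsymbol\mu_V\|_\infty^2/\kappa$ is the quadratic form of the marginal law. The marginal density is at most $e^{-Q_V/2}$, because $\det\mathbf C_{VV}\ge1$. Finally, $(d+Q_V)^2e^{-Q_V/2}\le Kd^2e^{-Q_V/4}$. ∎

**Lemma 2.** *Let $f$ be entire on $\mathbb C^b$, $b\in\{1,2\}$, with $|f(\mathbf z)|\le e^{2\|\mathbf z\|_2^2}$. Let $R\ge1$ and $N\ge KR^2$. Then $|\Psi|\le24^N$, and for $\mathbf a\in[-R,R]^b$,*
$$\Big|\int\prod_k\Psi(a_k,s_k)f(\mathbf s)\,d\mathbf s-f(\mathbf a)\Big|\le e^{-N}.$$

*Proof.* We have $|P_l|\le1$ on $[-1,1]$ and $|P_l|\le6^l$ on $[-3,3]$. Thus both $|\Psi|$ and $\int|\Psi(a,s)|\,ds$ are at most $N^26^N\le24^N$. By orthogonality, the product kernel reproduces every polynomial of total degree less than $N$.

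Apply Cauchy's estimate to $\lambda\mapsto f(\lambda\mathbf s)$ on the circle $|\lambda|=10^4$. It shows that, on $[-3R,3R]^b$, the function $f$ differs from its Taylor polynomial of degree $N-1$ by at most
$$2e^{36\cdot10^8R^2}10^{-4N}\le2e^N10^{-4N}.$$
The error is therefore at most $(1+576^N)\cdot2e^N10^{-4N}\le e^{-N}$. ∎

The next lemma is what makes two entries sufficient. We use the Brascamp–Lieb variance inequality (Brascamp & Lieb, 1976, Theorem 4.1). It states that if $\nu\propto e^{-W}$ with $W\in C^2$ and $\nabla^2W\succ0$, then every $C^1$ function $\phi$ of finite variance satisfies
$$\operatorname{Var}_\nu\phi\le\mathbb E_\nu[\nabla\phi^T(\nabla^2W)^{-1}\nabla\phi].$$

**Lemma 3.** *Let $(\boldsymbol\mu,\mathbf C)\in\Theta_\kappa$ and $\mathbf H(t)=-\nabla_{\boldsymbol\mu}^2\log F(t)$. Then $\mathbf H(t)\succ0$ for every $t>0$. For $T=16\sqrt{\kappa\log d}$,*
$$F(T)\ge\tfrac12,\qquad\mathbf H(T)\succeq\frac{e^{-12T^2}}{8\kappa d}\,\mathbf I .$$

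*Proof.* Fix $j$. Let $\boldsymbol\Delta$ be diagonal, with $\Delta_{jj}=1/4$ and all other diagonal entries $1/(4d)$. Then $\mathbf C_0=\mathbf C-\boldsymbol\Delta\succeq\mathbf C/2$. Write $\mathbf x=\boldsymbol\mu+\mathbf z+\boldsymbol\xi$ with independent $\mathbf z\sim\mathcal N(\mathbf0,\mathbf C_0)$ and $\boldsymbol\xi\sim\mathcal N(\mathbf0,\boldsymbol\Delta)$. Then
$$F(t)=\mathbb Ee^{-\Phi(\boldsymbol\mu+\mathbf z)},\qquad\Phi(\mathbf y)=\sum_k\Phi_k(y_k),\qquad\Phi_k(y)=-\log\mathbb P(y+\xi_k\in I_t).$$
Each $\Phi_k$ is smooth. It is convex because convolution preserves log-concavity, and
$$\Phi_k''(y)=\Delta_{kk}^{-1}-\Delta_{kk}^{-2}\operatorname{Var}(\xi_k\mid y+\xi_k\in I_t).$$

Suppose $y\ge t+1$. Given $y+\xi_j\in I_t$, the nonnegative variable $t-y-\xi_j$ has a decreasing likelihood ratio with respect to the exponential law of rate $4$. Its second moment is thus at most $1/8$. Hence
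$$\Phi_j''(y)\ge2\qquad\text{for }y\ge t+1 .\tag{5}$$

Let $\nu$ be the law of $\mathbf z$ given $\mathbf x\in I_t^d$, and let $\mathbf D=\nabla^2\Phi(\boldsymbol\mu+\mathbf z)$, a nonnegative diagonal matrix. The potential of $\nu$ has Hessian $\mathbf C_0^{-1}+\mathbf D$. For any vector $\mathbf a$, the Brascamp–Lieb inequality gives
$$\begin{aligned}
\mathbf a^T\mathbf H\mathbf a&=\mathbb E_\nu\,\mathbf a^T\mathbf D\mathbf a-\operatorname{Var}_\nu(\mathbf a^T\nabla\Phi)\\
&\ge\mathbb E_\nu\,\mathbf a^T\big(\mathbf D-\mathbf D(\mathbf C_0^{-1}+\mathbf D)^{-1}\mathbf D\big)\mathbf a\\
&=\mathbb E_\nu\min_{\mathbf b}\big[(\mathbf a-\mathbf b)^T\mathbf D(\mathbf a-\mathbf b)+\mathbf b^T\mathbf C_0^{-1}\mathbf b\big].
\end{aligned}$$
The bracket is at least $D_{jj}(a_j-b_j)^2+b_j^2/\kappa$, whose minimum is $a_j^2D_{jj}/(1+\kappa D_{jj})$. By (5),
$$\mathbf a^T\mathbf H\mathbf a\ge\frac{a_j^2}{2\kappa}\,\mathbb P\big(\mu_j+z_j\ge t+1,\ \mathbf x\in I_t^d\big).\tag{6}$$
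This probability is positive and $j$ is arbitrary, so $\mathbf H\succ0$.

Now take $t=T$, and note that $\|\boldsymbol\mu\|_\infty\le T/4$. By a union bound, each of $\mathbf z$, $\boldsymbol\xi$ and $\mathbf x-\boldsymbol\mu$ lies in $\mathcal Q=[-T/4,T/4]^d$ with probability at least $1/2$. In particular, $F(T)\ge1/2$.

The event in (6) contains $\{\mathbf z\in\mathcal Q+2T\mathbf e_j,\ \boldsymbol\xi\in\mathcal Q-2T\mathbf e_j\}$. By Jensen's inequality, shifting a symmetric set by $\mathbf b$ multiplies its $\mathcal N(\mathbf0,\boldsymbol\Sigma)$ measure by at least $e^{-\mathbf b^T\boldsymbol\Sigma^{-1}\mathbf b/2}$. Since $(\mathbf C_0^{-1})_{jj}\le2$, the event has probability at least $\frac14e^{-4T^2-8T^2}$. Averaging (6) over $j$ completes the proof. ∎

### B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* After rescaling, we may assume that the parameters lie in some $\Theta_\kappa$. For $s>t$, the continuous functions $u_k(s,t)$ and $v_{kj}^\sigma(s,t)$ are determined by the law of the message. They are entire in $s$ by Lemma 1, so they are determined for all $s$. Also $F(t)=\mathbb P(y_1\in I_t)$. Thus all of (1) is determined.

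Define the linear functionals $\ell_0[f]=\int_{I_t^d}f$ and, for $j\in[d]$,
$$\ell_j[f]=\int_{I_t^d}\partial_jf=\sum_\sigma\sigma\int_{I_t^{d-1}}f\,\big|_{x_j=\sigma t}.$$
For $k\in[d]$ and $0\le j\le d$, we claim that
$$B_{kj}=\ell_j[x_kp],\qquad L_{0j}=\ell_j[p],\qquad L_{kj}=-\ell_j[\partial_kp].\tag{7}$$
Except for $L_{jj}$, these identities follow from the fundamental theorem of calculus. For $L_{jj}$, use the Leibniz rule
$$\frac{dw_j^\sigma}{dt}=\sigma\int_{I_t^{d-1}}\partial_jp\,\big|_{x_j=\sigma t}+\sum_{k\ne j}\sum_{\sigma'}v_{kj}^\sigma(\sigma't,t).$$
Applying each $\ell_j$ to the identity $\mathbf xp=\boldsymbol\mu p-\mathbf C\nabla p$ now gives $\mathbf B=\boldsymbol\theta\mathbf L$.

Since $\nabla_{\boldsymbol\mu}p=-\nabla_{\mathbf x}p$, equation (7) also gives
$$\mathbf L=\begin{pmatrix}F&-\nabla_{\boldsymbol\mu}F^T\\ \nabla_{\boldsymbol\mu}F&-\nabla^2_{\boldsymbol\mu}F\end{pmatrix}=\mathbb E\left[\begin{pmatrix}1&-\mathbf r^T\\ \mathbf r&\boldsymbol\Omega-\mathbf r\mathbf r^T\end{pmatrix}1\{\mathbf x\in I_t^d\}\right],\tag{8}$$
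where $\mathbf r=\boldsymbol\Omega(\mathbf x-\boldsymbol\mu)$. The Schur complement of the entry $F>0$ is $F\mathbf H$, which is positive definite by Lemma 3. So $\mathbf L$ is invertible. ∎

*Proof of Corollary 1.* Both rules select the same indices after a positive rescaling of $\mathbf x$. Hence any integrable function of the message that is homogeneous of degree $0$ or $2$ has the same expectation under the elliptical law as under $\mathcal N(\mathbf0,\mathbf C)$. For this Gaussian, we therefore know $\int_0^\infty w_j^\sigma\,dt$ and $\int_0^\infty t^2w_j^\sigma\,dt$. For $\lambda>1$ we also know
$$\int_0^\infty t^b\,v_{kj}^\sigma(\lambda t,t)\,dt,\qquad b\in\{1,3\}.\tag{9}$$
Indeed, these are the densities of $y_1/(\sigma y_2)$ on the event $\{k_1=k,\ k_2=j,\ \sigma y_2>0\}$, with weights $1$ and $y_2^2$. By Lemma 1, the functions (9) are analytic in a strip around the real axis. They are thus known for all real $\lambda$.

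Keep the rows and columns of (1) indexed by $[d]$, and integrate against $t\,dt$ on $(0,\infty)$. Substituting $s=\lambda t$ expresses the resulting matrices $\mathbf B^\circ$ and $\mathbf L^\circ$ through the known quantities. They satisfy $\mathbf B^\circ=\mathbf C\mathbf L^\circ$. Finally, $\mathbf L^\circ$ is invertible because it is strictly diagonally dominant:
$$L^\circ_{jj}-\sum_{k\ne j}|L^\circ_{kj}|\ge\sum_\sigma\int_0^\infty w_j^\sigma\,dt>0 .\qquad∎$$

### C. Proof of Theorem 2

Both pilots have the following property.

**Proposition 1.** *There is a continuously differentiable matrix function $\boldsymbol\beta$ on $\Theta_\kappa$ such that:*

*(a) $\|\boldsymbol\beta(\mathbf M)\|_{\mathbf M}\le1/10$ and $\|\dot{\boldsymbol\beta}(\mathbf M)\|_{\mathbf M}\le1/10$.*

*(b) Let $\zeta,\delta\in(0,1)$ and $n\ge e^{KN}\zeta^{-2}\log(2/\delta)$. With probability at least $1-\delta$, the pilot satisfies $\|\widehat{\mathbf M}-\mathbf M-\boldsymbol\beta(\mathbf M)\|_{\mathbf M}\le\zeta$.*

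*Proof for the boundary pilot.* Powers of $\kappa d$ are absorbed by $e^{KT^2}$. Lemma 3 and block inversion in (8) give $\|\mathbf L(T)^{-1}\|_F\le e^{KT^2}$.

Each entry of the random matrix in (8) has second moment at most $2$. Also, $\mathbb P(\mathbf x\in I_{T+h}^d\setminus I_T^d)\le dh$. By the Cauchy–Schwarz inequality,
$$\|\bar{\mathbf L}-\mathbf L(T)\|_F\le(d+1)\sqrt{2dh}.$$
For $K_1$ large, it follows that $\|\bar{\mathbf L}^{-1}\|_F\le e^{KT^2}$. The identity $\bar{\mathbf B}=\boldsymbol\theta\bar{\mathbf L}$ remains exact after averaging.

Lemma 1 and $\int|g'|=4/h$ bound the derivative of $\bar{\mathbf L}$. We can thus fix $\Gamma=e^{KT^2}$, independent of $K_2$ and $K_3$, which bounds the Frobenius norms of $\boldsymbol\theta$, $\dot{\boldsymbol\theta}$, $\bar{\mathbf L}^{-1}$ and $\dot{\bar{\mathbf L}}$.

Let $\tilde{\mathbf L}=\mathbb E\widehat{\mathbf L}$ and $\tilde{\mathbf B}=\mathbb E\widehat{\mathbf B}$. The first two substitutions in (2) are unbiased. Since $R>T+h$, the other two have expectations
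$$\int\Psi(a,s)u_k(s,t)\,ds\qquad\text{and}\qquad\Big(\int\Psi(a,s)v_{kj}^\sigma(s,t)\,ds\Big)dt.$$
Apply Lemmas 1 and 2 to $u_k$, $v_{kj}^\sigma$ and their dotted versions. The matrices $\tilde{\mathbf L}-\bar{\mathbf L}$ and $\tilde{\mathbf B}-\bar{\mathbf B}$, and their derivatives, then have Frobenius norm at most
$$\eta=(\kappa d)^K\big(R^2e^{-N}+1\{\text{value rule}\}\,e^{-R^2/(16\kappa)}\big).$$
The second term bounds the omitted range $s<-R$, again by Lemma 1. Choosing $K_2$ and then $K_3$ large makes $\eta$ smaller than any prescribed fixed power of $e^{-T^2}$.

The bias in $\boldsymbol\theta$ is
$$\tilde{\mathbf B}\tilde{\mathbf L}^{-1}-\boldsymbol\theta=\big[(\tilde{\mathbf B}-\bar{\mathbf B})-\boldsymbol\theta(\tilde{\mathbf L}-\bar{\mathbf L})\big]\tilde{\mathbf L}^{-1}.$$
As $\|\tilde{\mathbf L}^{-1}\|_F\le2\Gamma$, this matrix and its derivative have norm at most $K\Gamma^4\eta$. Define $\mathbf M+\boldsymbol\beta(\mathbf M)$ to be the moment matrix obtained from $\tilde{\mathbf B}\tilde{\mathbf L}^{-1}$ after symmetrization. The passage to the moment matrix is a quadratic map. Hence $\boldsymbol\beta$ and $\dot{\boldsymbol\beta}$ have norm at most $(\kappa d)^K\Gamma^4\eta\le1/10$, which proves (a).

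Every entry of $\widehat{\mathbf L}$ and $\widehat{\mathbf B}$ is an average of independent variables bounded by $e^{KN}$. By Hoeffding's inequality and a union bound, both matrices are within $e^{KN}\sqrt{\log(2/\delta)/n}$ of their means with probability $1-\delta$. The map $(\mathbf B,\mathbf L)\mapsto\mathbf B\mathbf L^{-1}$ is $K\Gamma^2$-Lipschitz within distance $1/(4\Gamma)$ of those means. This proves (b).

*Proof for the moment pilot.* By Markov's inequality for the number of large entries,
$$\alpha:=\mathbb P(\mathcal A^c)\le\frac{2d}{m-2}\,e^{-R^2/(8\kappa)}.$$
For $K_4$ large, this is below any prescribed absolute constant. Put $\mathbf W=\mathbb E[(\tilde{\mathbf x}\tilde{\mathbf x}^T-\mathbf M)1_{\mathcal A^c}]$. Then
$$\frac{\mathbf G}{1-\alpha}-\mathbf M=-\frac{\mathbf W}{1-\alpha},\qquad\dot\alpha=\mathbb E[S1_{\mathcal A^c}],\qquad\dot{\mathbf W}=\mathbb E[(\tilde{\mathbf x}\tilde{\mathbf x}^T-\mathbf M)S1_{\mathcal A^c}]-\alpha\dot{\mathbf M}.$$

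For symmetric $\mathbf A$ with $\|\mathbf A\|_F\le1$, the centered quadratic polynomial
$$\phi=\langle\mathbf A,\mathbf M^{-1/2}(\tilde{\mathbf x}\tilde{\mathbf x}^T-\mathbf M)\mathbf M^{-1/2}\rangle$$
has variance at most $2$. Gaussian hypercontractivity states that $\|f\|_{L^4}\le3\|f\|_{L^2}$ for quadratic polynomials $f$, so $\mathbb E\phi^2S^2\le K$. The Cauchy–Schwarz inequality and a supremum over $\mathbf A$ give
$$\|\mathbf W\|_{\mathbf M}+\|\dot{\mathbf W}\|_{\mathbf M}+|\dot\alpha|\le K\sqrt\alpha .\tag{10}$$
This bound has no factor of $d$, which is why a threshold depending only on $\kappa$ and $d/m$ suffices.

Next, split an entry of $\mathbf G$ according to the set $V\subseteq U$ of its variables that are not large:
$$\mathbb E[q1_{\mathcal A}]=\sum_{V\subseteq U}\int_{[-R,R]^V}q_V(\mathbf a)f_V(\mathbf a)\,d\mathbf a,\qquad f_V(\mathbf a)=\int\omega_{q,V}\,p(\mathbf a,\mathbf x_{-V})\,d\mathbf x_{-V}.$$
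The expectation of (3) is the same sum, with each $f_V$ for $V\neq\emptyset$ replaced by its extrapolation. By Lemmas 1 and 2, the matrix $\mathbb E\widehat{\mathbf G}-\mathbf G$ and its derivative have norm at most $(\kappa d)^KR^4e^{-N}$. Moreover, $\mathbb E\widehat G_{00}=1-\alpha$ exactly. Set
$$\boldsymbol\beta(\mathbf M)=\frac{\mathbb E\widehat{\mathbf G}}{1-\alpha}-\mathbf M .$$
Then (10) gives (a), once $K_4$ and $K_5$ are large.

The summands in (3) have sub-exponential norm at most $e^{KN}$. Bernstein's inequality, a union bound over entries, and $1-\alpha\ge1/2$ give (b). ∎

*Proof of Theorem 2.* Let $\mathbf M_*$ be the true moment matrix after Step 1, and write $\|\cdot\|_*=\|\cdot\|_{\mathbf M_*}$. Consider the convex set of symmetric matrices
$$\mathcal B=\{\mathbf M:\ M_{00}=1,\ \|\mathbf M-\mathbf M_*\|_*\le1/2\}.$$
Its members satisfy $\frac12\mathbf M_*\preceq\mathbf M\preceq\frac32\mathbf M_*$. The rescaling in Step 1 therefore ensures $\mathcal B\subset\Theta_\kappa$ for the new value of $\kappa$. On $\mathcal B$ we also have
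$$\tfrac23\|\cdot\|_*\le\|\cdot\|_{\mathbf M}\le2\|\cdot\|_* .$$
By Proposition 1(a), $\boldsymbol\beta$ is $0.3$-Lipschitz on $\mathcal B$ in the norm $\|\cdot\|_*$.

Let $\zeta=\epsilon(\kappa d)^{-K}\le1/10$. In each of the cases considered, $e^{KN}(\kappa d)^K\le\Lambda$ when the constant in $\Lambda$ is large enough. Apply Proposition 1(b) to the real messages with failure probability $\delta/2$. Apply it also, conditionally on the past, to each round with $\mathbf M_r\in\mathcal B$, with failure probability $\delta/(2J)$. The $nJ$ simulated messages suffice because $\log(4J/\delta)\le J\log(4/\delta)$.

Suppose that none of these events fails, and put $e_r=\|\mathbf M_r-\mathbf M_*\|_*$. Then $e_1\le0.1+\zeta$. Whenever $\mathbf M_r\in\mathcal B$,
$$\mathbf M_{r+1}-\mathbf M_*=\boldsymbol\beta(\mathbf M_*)-\boldsymbol\beta(\mathbf M_r)+[\widehat{\mathbf M}-\mathbf M_*-\boldsymbol\beta(\mathbf M_*)]-[\widehat{\mathbf M}_r-\mathbf M_r-\boldsymbol\beta(\mathbf M_r)].$$
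Hence $e_{r+1}\le0.3e_r+2.5\zeta$. By induction all iterates stay in $\mathcal B$, and $e_{J+1}\le2^{-J}+4\zeta\le5\zeta$. Converting to the mean and covariance costs a fixed power of $\kappa d$, which the choice of $\zeta$ absorbs. ∎

### D. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* We construct two coordinates that are almost never retained together. Let $Z_1,Z_2$ be independent standard normal variables, and let $a=\sqrt{\kappa-2}$. Set
$$x_1=aZ_1+\xi_1,\qquad x_2=aZ_2+\xi_2,$$
where $(\xi_1,\xi_2)$ is centered Gaussian with variances $2$ and covariance $\rho\in[0,1]$.

Divide the other coordinates into five groups of size at least $d/6$. In the first four, one for each choice of signs, put
$$x_k=a(\pm Z_1\pm Z_2)/\sqrt2+\xi_k,\qquad\xi_k\sim\mathcal N(0,2).$$
In the fifth, put $x_k=\xi_k\sim\mathcal N(0,\kappa)$. Apart from the pair $\xi_1,\xi_2$, all the $Z$'s and $\xi$'s are independent. Every variance equals $\kappa$, and $\mathbf C\succeq\mathbf I$.

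Let $\tau_0^2=\frac\kappa2\log(d/m)$. Let $\mathcal E$ be the event that each of the first four groups contains at least $m$ positive $\xi_k$, and that the fifth contains at least $m$ entries above $\tau_0$. Since $d/m$ is large, an entry of the fifth group exceeds $\tau_0$ with probability at least $(m/d)^{1/3}$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le5e^{-cd^{2/3}}$.

Let $i\in\{1,2\}$ minimize $|Z_i|$, and let $i'$ be the other index. Put $\mathcal R=\mathcal E^c\cup\{|\xi_i|>\tau_0/4\}$. Using $\kappa\le\sqrt d$,
$$\mathbb P(\mathcal R)\le5e^{-cd^{2/3}}+2e^{-\tau_0^2/64}\le K(m/d)^{\kappa/128}.$$
Outside $\mathcal R$, at least $m$ of the entries $x_3,\dots,x_d$ exceed
$$\tau=\max\{\tau_0,\ a(|Z_1|+|Z_2|)/\sqrt2\},$$
while $|x_i|\le\tau/\sqrt2+\tau/4<\tau$. So $x_i$ is not retained under either rule.

Consider the experiment that reveals $Y=(Z_1,Z_2,\xi_{i'},\xi_3,\dots,\xi_d)$, the indicator of $\mathcal R$, and the value of $\xi_i$ on $\mathcal R$. The message is a function of this observation, and the law of $Y$ does not depend on $\rho$. Given $Y$, we have $\xi_i\sim\mathcal N(\rho\xi_{i'}/2,\ 2-\rho^2/2)$. Its score $S_\rho$ satisfies $\mathbb E[S_\rho\mid Y]=0$ and $\mathbb ES_\rho^4\le K$. The Fisher information of the experiment is
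$$\mathbb E[S_\rho^21_{\mathcal R}]+\mathbb E\,\frac{\mathbb E[S_\rho1_{\mathcal R^c}\mid Y]^2}{\mathbb P(\mathcal R^c\mid Y)}.$$
Where $\mathbb P(\mathcal R\mid Y)\le1/2$, the fraction is at most $2\mathbb E[S_\rho^21_{\mathcal R}\mid Y]$. Elsewhere it is at most $\mathbb E[S_\rho^2\mid Y]$, and this case has probability at most $2\mathbb P(\mathcal R)$. By the Cauchy–Schwarz inequality, the information is at most
$$K\sqrt{\mathbb P(\mathcal R)}\le K(m/d)^{\kappa/256},$$
uniformly in $\rho$.

The squared Hellinger distance between $n$ messages at $\rho=0$ and at $\rho=3\epsilon$ is therefore at most $Kn\epsilon^2(m/d)^{\kappa/256}$. The two covariances are $3\epsilon$ apart in spectral norm. The estimator thus distinguishes them with probability $2/3$, which forces this distance to be at least a constant. ∎

*Proof of Corollary 2.* The upper bound is Theorem 2. For the lower bound, combine Theorem 3 with the bound $n^*\ge cd/\epsilon^2$, which holds even without compression. To see the latter, take $e^{cd}$ unit vectors $\mathbf a$ with pairwise inner products at most $1/2$ in absolute value. The covariances $\mathbf I+3\epsilon\mathbf a\mathbf a^T$ are more than $2\epsilon$ apart, and their pairwise Kullback–Leibler divergences are at most $K\epsilon^2$. Fano's inequality gives the claim. ∎

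### E. Proof of Theorem 4

Write a centered Gaussian vector with covariance $\boldsymbol\Sigma$ as $\varrho\,\boldsymbol\Sigma^{1/2}\mathbf s$. Here $\varrho^2\sim\chi_d^2$, and $\mathbf s$ is independent and uniform on the sphere. Under either rule, $k_1$ and the sign of $y_1$ are functions of $\mathbf s$. Moreover, $\log|y_1|$ equals $\log\varrho$ plus a function of $\mathbf s$.

Fix a period $P\ge1$. For $j\in[d]$, $\sigma=\pm1$ and $l\in\mathbb Z$, define
$$\gamma_{j\sigma l}(\boldsymbol\Sigma)=\mathbb E\big[1\{k_1=j,\ \operatorname{sign}y_1=\sigma\}\,e^{2\pi il\log|y_1|/P}\big].$$
By independence,
$$\sum_{j,\sigma}|\gamma_{j\sigma l}|\le|\mathbb E\varrho^{2\pi il/P}|=\prod_{b\ge0}\Big(1+\frac{\pi^2l^2}{P^2(d/2+b)^2}\Big)^{-1/2}\le\Big(1+\frac{\pi^2l^2}{P^2d^2}\Big)^{-d/4}.\tag{11}$$
The equality is the product formula for the modulus of the gamma function. The last step keeps only the factors with $b\le d/2$.

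The coefficients with $|l|\le d/10$ amount to at most $2d(d/5+1)$ real numbers. For large $d$, this is less than $d(d+1)/2$. They depend continuously on $\mathbf E$ when $\boldsymbol\Sigma=\mathbf C^{1/2}(\mathbf I+\mathbf E)\mathbf C^{1/2}$.

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of a finite-dimensional normed space to a vector space of smaller dimension takes equal values at some antipodal pair. It yields a symmetric $\mathbf E$ with $\|\mathbf E\|_2=\epsilon$ for which all these coefficients agree at $\mathbf C_+$ and $\mathbf C_-$.

Sum (11) over the remaining frequencies. The two laws of $(k_1,\ \operatorname{sign}y_1,\ \log|y_1|\bmod P)$ are then within total variation distance
$$\sum_{|l|>d/10}\Big(1+\frac{\pi^2l^2}{P^2d^2}\Big)^{-d/4}\le\Big(1+\frac{\pi^2}{100P^2}\Big)^{1-d/4}\sum_{l\in\mathbb Z}\Big(1+\frac{\pi^2l^2}{P^2d^2}\Big)^{-1}\le KdP\,e^{-cd/P^2}.\tag{12}$$

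Suppose that, under both laws, $\log|y_1|$ lies in a fixed interval of length $P$ except with probability $\eta$. Then the distance between the messages is at most (12) plus $2\eta$. Both $\mathbf C_\pm$ have variances at most $2d$ and conditional variances at least $1/2$. In particular, $\mathbb P(|y_1|>d)\le2de^{-d/4}$.

For the magnitude rule, conditioning on one coordinate after another gives $\mathbb P(|y_1|\le1/2)\le\pi^{-d/2}$. Taking $P=\log(2d)$ proves the first bound.

For the value rule, a union bound gives $\mathbb P(|y_1|\le e^{-d^{1/3}})\le2de^{-d^{1/3}}$. Taking $P=d^{1/3}+\log d$ proves the second. ∎
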